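\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\Large\bf A Short Proof that Large Damping Removes Spurious Locally Optimal Decentralized Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Feng and Lavaei on linear-quadratic control by structured static state feedback. It states that, as the damping grows, all locally optimal controllers and their costs tend to zero, and eventually none of these controllers is spurious. We give a short proof from one Lyapunov equation, a rescaling of the gain, and semialgebraic curve selection. As in the original, the input weight and the initial covariance are positive definite and the state weight is positive semi-definite. The original block-diagonal assumptions are not needed. For a fixed system and any linear subspace of gains, every sufficiently large damping $\alpha$ leaves exactly one stationary controller. It is globally optimal, and its norm and cost are $O(1/\alpha)$. A two-state example shows that the required damping is not uniform over bounded problem data.
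\end{abstract}

\section{Introduction}

Optimal decentralized control (ODC) asks for the best feedback law with a prescribed information structure. Without the structure, gradient methods solve the linear-quadratic problem globally~\cite{fazel}. With it, the stabilizing gains can split into exponentially many connected components~\cite{components}, and the general guarantees for local search concern only stationary points~\cite{survey}. Feng and Lavaei~\cite{FL} proposed to simplify this landscape by damping, which replaces the system matrix $A$ by $A-\alpha I$. Their main result (Theorem~3 and Corollary~1 of~\cite{FL}) assumes that the gain is block-diagonal with square blocks and that the input weight has the same pattern. It states that all locally optimal controllers and their costs vanish as $\alpha\to\infty$, and that local and global optima coincide for large $\alpha$.

The proof in~\cite{FL} has three parts. The first argues, from the algebraic form of the optimality conditions, that the number of local solutions is eventually constant and that their costs tend to zero. The second solves the optimality conditions for the gain block by block, and combines the formula with coupled upper and lower estimates for the spectrum of the state Gramian. The third obtains convexity on bounded sets from a Kronecker-product formula for the Hessian~\cite{RS}.

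This paper replaces the three parts by three observations.
\begin{itemize}
\item A gain of bounded cost has norm $O(\sqrt\alpha)$.
\item In the variable $K/\sqrt\alpha$, the cost is a smooth perturbation of a positive definite quadratic form. It is therefore strongly convex on a ball that contains all such gains.
\item The cost cannot increase with $\alpha$ along a curve of stationary gains, so it is bounded on every such curve.
\end{itemize}
Because the first two observations hold at the same scale, the second part of the original proof disappears, and with it the block-diagonal assumptions. We do not use the Gramian, the general gradient and Hessian formulas, or a count of local solutions. Beyond calculus and basic linear systems theory, the only tool is the textbook fact that a semialgebraic set reaching to infinity contains a smooth curve that does so. No result of~\cite{FL} is used.

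Several ingredients come from earlier work. The idea of combining algebraicity with monotonicity in $\alpha$ belongs to~\cite{FL}. We implement it by differentiating along a selected curve of critical points, a standard device in real algebraic geometry; see, for example,~\cite{milnor}. The first observation is the usual coercivity estimate for the linear-quadratic cost~\cite{toivonen,FP}, with the dependence on $\alpha$ kept. Local convexity of a stochastic ODC problem under a large input weight or noise covariance appears in~\cite{fattahi}. Feng and Lavaei continued their study in~\cite{FLjournal}; that text was not available to us, and our comparisons are with~\cite{FL}.

Section~\ref{sec:formulation} sets up the problem and proves the first observation. Section~\ref{sec:asymptotic} states the results, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

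\section{Problem Formulation}\label{sec:formulation}

Fix $A\in\bR^{n\times n}$, $B\in\bR^{n\times m}$, weights $Q\succeq0$ and $R\succ0$, and a linear subspace $\cS\subseteq\bR^{m\times n}$. The system $\dot x=Ax+Bu$ is controlled by $u=Kx$, and its initial state has zero mean and covariance $D_0\succ0$. These assumptions hold throughout. We write $\|\cdot\|$ for the spectral norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Put
\[
c=\lambda_{\min}(R)\,\lambda_{\min}(D_0)>0 .
\]

A gain $K$ is \emph{stabilizing} at damping $\alpha$ if $A-\alpha I+BK$ is stable, meaning that its eigenvalues have negative real parts. On the open set of such pairs $(K,\alpha)$, the damped cost is
\begin{equation}\label{eq:cost}
J(K,\alpha)=\bE\int_0^\infty e^{-2\alpha t}\left(x^\top Qx+u^\top Ru\right)dt=\tr(D_0P),
\end{equation}
where $P\succeq0$ is the unique solution of the Lyapunov equation
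\begin{equation}\label{eq:lyap}
2\alpha P=Q+K^\top RK+(A+BK)^\top P+P(A+BK).
\end{equation}
By Cramer's rule, $J$ is a rational function whose denominator does not vanish on this set. In particular $J$ is smooth. The integrand in~\eqref{eq:cost} is non-increasing in $\alpha$, so
\begin{equation}\label{eq:monotone}
\partial_\alpha J(K,\alpha)\le0 .
\end{equation}
The symbols $\nabla J$ and $\nabla^2J$ denote derivatives in $K\in\bR^{m\times n}$.

The damped ODC problem is
\begin{equation}\label{eq:odc}
\min\ J(K,\alpha)\quad\text{s.t.}\quad K\in\cS,\quad A-\alpha I+BK\text{ is stable}.
\end{equation}
A feasible $K$ is \emph{stationary} if $\langle\nabla J(K,\alpha),E\rangle=0$ for all $E\in\cS$. The sets of globally optimal, locally optimal and stationary controllers are, respectively,
\[
K^*(\alpha)\subseteq K^\dagger(\alpha)\subseteq K^\circ(\alpha).
\]

The following lemma identifies the scale on which to look for them.

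\begin{lemma}\label{lem:scale}
For every $M>0$ there is an $r>0$ such that, for all $\alpha\ge1$, every stabilizing $K$ with $J(K,\alpha)\le M$ satisfies $\|K\|\le r\sqrt\alpha$.
\end{lemma}

\begin{proof}
We have $\lambda_{\min}(R)\|K\|^2\le\|Q+K^\top RK\|$ and $\lambda_{\min}(D_0)\|P\|\le J(K,\alpha)$. Hence~\eqref{eq:lyap} gives
\begin{equation}\label{eq:coercive}
c\|K\|^2\le2J(K,\alpha)\left(\alpha+\|A\|+\|B\|\|K\|\right).
\end{equation}
The number $s=\|K\|/\sqrt\alpha$ therefore satisfies $cs^2\le2M(1+\|A\|+\|B\|s)$, which bounds $s$.
\end{proof}

\section{Asymptotic Properties}\label{sec:asymptotic}

All constants and thresholds below may depend on the data $A,B,Q,R,D_0,\cS$. The first theorem contains Theorem~3 of~\cite{FL}. It covers every subspace $\cS$ and every stationary controller, and it gives a rate.

\begin{theorem}\label{thm:zero}
There are constants $C$ and $\alpha_0>0$ such that
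\[
\|K\|\le\frac C\alpha\quad\text{and}\quad J(K,\alpha)\le\frac C\alpha
\qquad\text{for all }\alpha\ge\alpha_0\text{ and }K\in K^\circ(\alpha).
\]
\end{theorem}

The second theorem contains Theorem~4 of~\cite{FL}, in which the radius of the ball is fixed.

\begin{theorem}\label{thm:convex}
Fix $r>0$. For all large $\alpha$, every $K\in\bR^{m\times n}$ with $\|K\|\le r\sqrt\alpha$ is stabilizing and satisfies $\nabla^2J(K,\alpha)\succeq\frac{c}{2\alpha}I$.
\end{theorem}

Appendix~\ref{app:hessian} proves Theorem~\ref{thm:convex}, and Appendix~\ref{app:zero} deduces Theorem~\ref{thm:zero} from it. Together they exclude spurious local optima.

\begin{corollary}\label{cor:unique}
For all large $\alpha$, we have $K^*(\alpha)=K^\dagger(\alpha)=K^\circ(\alpha)$, and this set consists of one controller.
\end{corollary}

\begin{proof}
Take $r$ from Lemma~\ref{lem:scale} with $M=1$, and let $\mathcal B=\{K\in\cS:\|K\|\le r\sqrt\alpha\}$. For large $\alpha$, Theorem~\ref{thm:convex} shows that the compact convex set $\mathcal B$ is feasible and that $J(\cdot,\alpha)$ is strictly convex on it. Feasible gains outside $\mathcal B$ cost more than $1$, while $J(0,\alpha)\to0$ by~\eqref{eq:cost}. The minimizer over $\mathcal B$ is thus globally optimal, and $K^*(\alpha)$ is non-empty. By Theorem~\ref{thm:zero}, $K^\circ(\alpha)\subseteq\mathcal B$ for large $\alpha$, so strict convexity leaves at most one point in $K^\circ(\alpha)$.
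\end{proof}

Theorem~5 of~\cite{FL} complements these results: for $n\ge3$, only multiples of $-I$ preserve the stability of every stable matrix. Its proof is a case analysis of Jordan forms and Routh--Hurwitz conditions. Although we do not need this fact, Appendix~\ref{app:direction} proves it in every dimension by a trace computation.

\begin{theorem}\label{thm:direction}
If $H\in\bR^{n\times n}$ is not of the form $-\lambda I$ with $\lambda\ge0$, then there is a real stable matrix $F$ such that $F+H$ has an eigenvalue with positive real part.
\end{theorem}

\section{An Example}\label{sec:example}

Our proof gives no explicit value for the damping needed in Corollary~\ref{cor:unique}. The following example shows that no such value follows from the dimensions and from upper bounds on the norms of $A$, $B$, $Q$, $R^{\pm1}$ and $D_0^{\pm1}$, even under the assumptions of~\cite{FL}. For $a\ge2$, let
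\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
B=\begin{bmatrix}1&1\\-1/a&0\end{bmatrix},\quad
Q=R=D_0=I,\quad K=\diag(k_1,k_2).
\]
Then $\|A\|=1$ and $\|B\|\le2$ for every $a$. We claim that~\eqref{eq:odc} has a spurious local optimum at $\alpha=a$.

The matrix $A-aI+BK$ has trace $k_1-2a$ and determinant $(a-k_1)(a^2-k_2)/a$. The feasible set is therefore the disjoint union of the open sets
\[
U_1=\{k_1<a,\ k_2<a^2\},\qquad U_2=\{a<k_1<2a,\ k_2>a^2\}.
\]
If $K$ is feasible and $v$ is a unit eigenvector of this matrix with eigenvalue $\lambda$, then~\eqref{eq:lyap} gives $-2(\operatorname{Re}\lambda)\,v^*Pv\ge1$. Hence $\operatorname{Re}\lambda\le-1/(2J(K,a))$. Together with~\eqref{eq:coercive}, this shows that a minimizing sequence for $J(\cdot,a)$ on $U_2$ has a feasible limit point. That point lies in $U_2$ and is locally optimal. On $U_2$ we have $\|K\|>a^2\ge a+1$, so~\eqref{eq:coercive} gives $J(K,a)\ge\|K\|/6>2/3$. The local optimum is not global, because
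\[
J(0,a)=\int_0^\infty e^{-2at}(2+t^2)\,dt=\frac1a+\frac1{4a^3}<\frac23 .
\]

\section{Conclusion}\label{sec:conclusion}

For a fixed system with $Q\succeq0$, $R\succ0$ and $D_0\succ0$, large damping leaves a single stationary controller in any subspace of static gains. Gains of bounded cost lie in a ball on which the cost becomes strongly convex, and curve selection reduces the problem to such gains. The example shows that the amount of damping needed depends on more than the size of the data.

\begin{thebibliography}{99}
\small

\bibitem{vdDM}
L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84(2):497--540, 1996.

\bibitem{FP}
I.~Fatkhullin and B.~Polyak. Optimizing static linear feedback: gradient method. arXiv:2004.09875, 2020.

\bibitem{fattahi}
S.~Fattahi and J.~Lavaei. On the convexity of optimal decentralized control problem and sparsity path. In \emph{American Control Conference}, 2017.

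\bibitem{fazel}
M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{FL}
H.~Feng and J.~Lavaei. Escaping locally optimal decentralized control polices via damping. arXiv:1905.09915, 2019.

\bibitem{components}
H.~Feng and J.~Lavaei. On the exponential number of connected components for the feasible set of optimal decentralized control problems. In \emph{American Control Conference}, 2019.

\bibitem{FLjournal}
H.~Feng and J.~Lavaei. Damping with varying regularization in optimal decentralized control. \emph{IEEE Transactions on Control of Network Systems}, 2022.

\bibitem{survey}
B.~Hu, K.~Zhang, N.~Li, M.~Mesbahi, M.~Fazel, and T.~Ba\c{s}ar. Towards a theoretical foundation of policy optimization for learning control policies. arXiv:2210.04810, 2022.

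\bibitem{milnor}
J.~Milnor. \emph{Singular Points of Complex Hypersurfaces}. Princeton University Press, 1968.

\bibitem{RS}
T.~Rautert and E.~W. Sachs. Computational design of optimal output feedback controllers. \emph{SIAM Journal on Optimization}, 7(3):837--852, 1997.

\bibitem{toivonen}
H.~T. Toivonen. A globally convergent algorithm for the optimal constant output feedback problem. \emph{International Journal of Control}, 41(6):1589--1599, 1985.

\end{thebibliography}

\appendix

\section{Notions of Semialgebraic Geometry}

We recall the form of curve selection that we use.

\begin{definition}
A subset of $\bR^d$ is semialgebraic if it is a finite union of sets, each defined by finitely many polynomial equations and strict inequalities. A map is semialgebraic if its graph is.
\end{definition}

\begin{lemma}[Curve selection at infinity]\label{lem:curve}
Let $Z\subseteq\bR\times\bR^d$ be a semialgebraic set that contains points with arbitrarily large first coordinate. Then there are $a\in\bR$ and a $C^1$ map $z:[a,\infty)\to\bR^d$ such that $(\alpha,z(\alpha))\in Z$ for all $\alpha\ge a$.
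\end{lemma}

This combines three standard facts; see~\cite[Sections~2 and~4]{vdDM}. The projection of $Z$ to $\bR$ is a finite union of points and intervals (Tarski--Seidenberg), so it contains a half-line. Over this half-line, $Z$ contains the graph of a semialgebraic map (definable choice). A semialgebraic map of one variable is $C^1$ outside a finite set (the monotonicity theorem).

\section{Positive Definiteness of the Hessian}\label{app:hessian}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Put $\epsilon=\alpha^{-1/2}$, $X=\epsilon K$ and $N=\epsilon^2A+\epsilon BX$. Then $A-\alpha I+BK=\alpha(N-I)$, which is stable when $\|N\|<1$. Dividing~\eqref{eq:lyap} by $\alpha$ gives
\begin{equation}\label{eq:scaled}
2P-N^\top P-PN=X^\top RX+\epsilon^2Q .
\end{equation}
Now let $(X,\epsilon)$ range over the open subset of $\bR^{m\times n}\times\bR$ on which $\|N\|<1$. There the left side of~\eqref{eq:scaled} is an invertible linear function of $P$, since $\|N^\top P+PN\|\le2\|N\|\|P\|$. So~\eqref{eq:scaled} defines a smooth function $f(X,\epsilon)=\tr(D_0P)$ on this set. The set contains every point $(X,0)$, and
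\[
f(X,0)=\tfrac12\tr(D_0X^\top RX),\qquad\text{so}\qquad\nabla_X^2f(X,0)\succeq cI .
\]
The ball $\|X\|\le r$ is compact. Hence, for all small $|\epsilon|$, both $\|N\|<1$ and $\nabla_X^2f(X,\epsilon)\succeq\frac c2I$ hold throughout the ball. Since $J(K,\alpha)=f(\epsilon K,\epsilon)$, we obtain $\nabla^2J=\epsilon^2\nabla_X^2f\succeq\frac c{2\alpha}I$.
\end{proof}

\section{Convergence of Stationary Controllers}\label{app:zero}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
\emph{Step 1: stationary controllers of bounded cost.}
Fix $M>0$, and let $K\in K^\circ(\alpha)$ satisfy $J(K,\alpha)\le M$. By Lemma~\ref{lem:scale} and Theorem~\ref{thm:convex}, once $\alpha$ exceeds a threshold that depends on $M$ but not on $K$, the segment from $0$ to $K$ is feasible and $\nabla^2J\succeq\frac c{2\alpha}I$ on it. Stationarity gives $\langle\nabla J(K,\alpha),K\rangle=0$. Therefore $J(K,\alpha)\le J(0,\alpha)$, and
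\[
\frac c{2\alpha}\|K\|_F^2\le\langle\nabla J(K,\alpha)-\nabla J(0,\alpha),K\rangle\le\|\nabla J(0,\alpha)\|_F\,\|K\|_F .
\]
At the zero gain, equation~\eqref{eq:lyap} and its derivative in a direction $E$ read
\[
2\alpha P=Q+A^\top P+PA,\qquad
2\alpha P'=(BE)^\top P+PBE+A^\top P'+P'A .
\]
Taking norms gives $\|P\|=O(\alpha^{-1})$ and then $\|P'\|=O(\alpha^{-2})\|E\|$. Thus $J(0,\alpha)=O(\alpha^{-1})$ and $\|\nabla J(0,\alpha)\|_F=O(\alpha^{-2})$. We conclude that, uniformly over these controllers $K$,
\[
J(K,\alpha)=O(1/\alpha)\qquad\text{and}\qquad\|K\|=O(1/\alpha).
\]

\emph{Step 2: for large $\alpha$, every stationary controller has cost at most $1$.}
The set
\[
Z=\{(\alpha,K):K\in K^\circ(\alpha),\ J(K,\alpha)>1\}
\]
is semialgebraic, because stability is described by the Routh--Hurwitz inequalities, $\cS$ is a subspace, and $J$ and $\nabla J$ are rational. Suppose that $Z$ contains points with arbitrarily large $\alpha$. Lemma~\ref{lem:curve} gives a $C^1$ curve $K(\alpha)$, $\alpha\ge a$, whose graph lies in $Z$. Its velocity $K'(\alpha)$ lies in $\cS$, so stationarity and~\eqref{eq:monotone} give
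\[
\frac d{d\alpha}J(K(\alpha),\alpha)=\langle\nabla J,K'(\alpha)\rangle+\partial_\alpha J=\partial_\alpha J\le0 .
\]
The cost along the curve is thus at most $M=J(K(a),a)$. By Step~1 it tends to zero, which contradicts $J(K(\alpha),\alpha)>1$.

The theorem follows from Step~2 and from Step~1 with $M=1$.
\end{proof}

\section{Uniqueness of the Damping Direction}\label{app:direction}

\begin{proof}[Proof of Theorem~\ref{thm:direction}]
If $H=hI$ with $h>0$, take $F=-H/2$. Otherwise $H$ is not a scalar matrix, so $v$ and $Hv$ are linearly independent for some $v\in\bR^n$. Choose $w\in\bR^n$ with $w^\top v=0$ and $w^\top Hv=1$. Since $vw^\top$ is nilpotent, $F=-I+t\,vw^\top$ is stable for every real $t$. The matrix $G=F+H$ satisfies
\[
\tr G=\tr(H-I),\qquad\tr(G^2)=\tr\left((H-I)^2\right)+2t .
\]
If all eigenvalues $\lambda_i$ of $G$ had non-positive real parts, we would have
\[
\tr(G^2)=\sum_i\operatorname{Re}(\lambda_i^2)\le\sum_i(\operatorname{Re}\lambda_i)^2\le(\tr G)^2 .
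\]
This fails for large $t$.
\end{proof}

\end{document}
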